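# Conditional Feature Importance without a Consistent Sampler: Phase Transition, Minimax Rates and Inference for Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for estimating Conditional Feature Importance (CFI) usually require a consistent estimate of the law of one feature given the others. Without structural assumptions, none exists when the dimension is proportional to the sample size. We determine what remains possible for centered Gaussian covariates with unknown covariance, an arbitrary bounded response, a fixed model and a bounded loss. We observe $N$ covariate vectors in dimension $p$, of which $n$ are labeled, with $\gamma=(p-1)/N\in(0,1)$ fixed. There is a **phase transition**: CFI is $\sqrt n$-estimable for every model if $\gamma<1/2$, and not even for a decision stump if $\gamma>1/2$. For the index built on $K$ conditional draws, the threshold in the worst case over models and losses is $1/(K+1)$. Beyond it, the **minimax rate** is $n^{-\alpha}$ up to logarithms, where
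$$\alpha=\frac{\operatorname{artanh}\big(1/((K+1)\tau)\big)}{\operatorname{artanh}\tau},\qquad \tau=\sqrt{\gamma(2-\gamma)}.$$

For the quadratic loss, we obtain a quantitative form of **double robustness**: the optimal rate, up to logarithms, as a function of the uniform error of the model. In particular, a bounded $n^{-1/4}$-accurate model suffices for $\sqrt n$-estimation of the Total Sobol Index if $\gamma<1/2$, and in general does not if $\gamma>1/2$. The same rates govern **tests** of conditional independence against alternatives separated in CFI.

## 1 Introduction

A fitted model is often used to ask which variables carry information that the others do not. Conditional Feature Importance (Strobl et al., 2008) answers by redrawing one feature given the rest and recording the increase in loss. It applies to any model and needs no refitting. Its cost is the *conditional sampler*, which has to be learned.

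Reyero Lobo, Neuvial and Thirion (2025) studied this cost. They showed that the estimated importance of a null feature vanishes if either the sampler is consistent or the model asymptotically ignores the feature. They also introduced Sobol-CPI, which averages predictions over several draws. They established its efficiency for the Total Sobol Index (TSI) when model and sampler both converge faster than $n^{-1/4}$.

Their main example is Gaussian covariates. Even there, if the number of features is a fixed fraction of the sample size, no estimate of the conditional mean is uniformly consistent (Mourtada, 2022). This raises three questions. Can importance still be estimated? At what rate? How far can an accurate model make up for the sampler?

One might expect the only threshold to be $N=p$, where least squares breaks down. We show that the parametric rate is lost earlier, at $N=2p$, and that every estimator suffers this loss.

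For Gaussian covariates and a fixed model, our contributions are:

- a *calibrated sampler* that gives $K$ exact conditional draws for each held-out observation when $\gamma<1/(K+1)$, outside an event of exponentially small probability, and a proof that this threshold is sharp;
- the *exact minimax exponent* for CFI and Sobol-CPI at every $\gamma\in(0,1)$, in the worst case over models and bounded losses;
- the exact exponent for CFI and TSI under the quadratic loss when the model has a given uniform error;
- the *detection boundary* for CFI, up to logarithms.

All proofs are in the appendix.

## 2 Framework

### 2.1 Setting

Let $(X,y)\sim P$ with $X\in\mathbb R^p$, and let $m(X)=\mathbb E[y\mid X]$. We study a feature $X^j$, and $X^{-j}$ denotes the other $d=p-1$ features.

**Assumption 2.1 (Gaussian covariates).** $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite and unknown, and $|y|\le1$.

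We denote this class of distributions by $\mathcal M$. The law of $y$ given $X$ is otherwise unrestricted. We can write
$$X^j=\nu+\sigma\epsilon,\qquad \nu=\beta^\top X^{-j},$$
where the innovation $\epsilon\sim\mathcal N(0,1)$ is independent of $X^{-j}$. An *exact draw* $\widetilde X_k$ is $X$ with its $j$-th coordinate replaced by $\nu+\sigma\xi_k$, where the $\xi_k$ are standard normal and independent of each other and of $(X,y)$.

We observe $N$ independent copies of $X$, and the responses of the first $n\le N$. The model $\widehat m$ is a fixed measurable function. Any data used to train it are separate and are not counted in $N$.

**Definition 2.2 (Importance indices).** Given a loss $\ell$ and an integer $K\ge1$,
$$\psi_K(P)=\mathbb E\,\ell\Big(\frac1K\sum_{k=1}^K\widehat m(\widetilde X_k),\,y\Big)-\mathbb E\,\ell(\widehat m(X),y).$$
For $K=\infty$, the average is replaced by $\mathbb E[\widehat m(X)\mid X^{-j}]$. The TSI is $\psi_{\rm TSI}(P)=\mathbb E\operatorname{Var}(m(X)\mid X^{-j})$.

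Thus $\psi_1$ is the CFI, and $\psi_K$ is the target of Sobol-CPI with $n_{\rm cal}=K$, before rescaling. The minimax risk of an index $\psi$ over $\mathcal M'\subset\mathcal M$ is
$$\mathcal R(\psi,\mathcal M')=\inf_{\widehat\psi}\sup_{P\in\mathcal M'}\mathbb E|\widehat\psi-\psi(P)|.$$

Throughout, $\gamma=d/N\in(0,1)$ is fixed. Unless stated otherwise, the positive constants $c,C$ depend only on $\gamma$ and $K$. Results hold for all large $n$, uniformly in $N\ge n$.

### 2.2 Related work

Chamma et al. (2023) implement CFI by permuting regression residuals. Reyero Lobo et al. (2025) and Paillard et al. (2026) relate its error to that of the sampler, and Berrett et al. (2020) do so for the level of randomization tests. These bounds are informative when the sampler is accurate. Zhang and Janson (2020) instead condition on a Gaussian sufficient statistic. Their bound on the resulting change of target is of order $p/(n_2-p-2)$ for batches of size $n_2$, which does not vanish here.

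Knockoff constructions also require about $2p$ rows (Barber and Candès, 2015; Huang and Janson, 2020), because they copy all $p$ columns at once. Our threshold concerns a single column and binds every procedure.

Estimation with inconsistent nuisance estimates has been studied mainly for linear and generalized linear models (Kong and Valiant, 2018; Celentano and Wainwright, 2023; Chen et al., 2024; Lu, 2026). Here the response is nonparametric. We describe the accuracy of $\widehat m$ as in the structure-agnostic framework of Balakrishnan et al. (2023).

Several of our tools are borrowed. The sampler rests on the comparison of linear normal experiments (Hansen and Torgersen, 1974) and is close to sample amplification (Axelrod et al., 2020). Dilated Hermite functions were used for Gaussian mixture problems by Kim (2014) and Polyanskiy and Wu (2021). Our prior is a random-design version of the $g$-prior (Zellner, 1986). The main new step is a reduction, in both directions, of the high-dimensional problem to a scalar deconvolution problem.

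## 3 Minimax theory of CFI and Sobol-CPI

### 3.1 Exact conditional sampling

A least-squares prediction of $\nu$ has an error of variance about $\sigma^2\gamma/(1-\gamma)$. A plug-in sampler adds an innovation on top of this error. We use the error as *part of* the innovation.

Let $K<\infty$ and $0<\lambda\le\sqrt{\gamma(1-\gamma)/(16K)}$. Hold out $n_0=\min(n,\lfloor\lambda^2N\rfloor)$ labeled rows. Let $\mathbf Z_*$ and $\mathbf Z$ be the matrices of $X^{-j}$ on the held-out rows and on the other rows. Regress $X^j$ on $\mathbf Z$ to obtain $\widehat\beta$. We call *spare residuals* the coordinates of the residual vector in an orthonormal basis of $\operatorname{col}(\mathbf Z)^\perp$ chosen from $\mathbf Z$ alone. Let $\mathbf e$ contain the first $n_0$ of them. Put $M=\mathbf Z_*(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z_*^\top$ and
$$\widehat{\boldsymbol\nu}=\mathbf Z_*\widehat\beta+(vI-M)^{1/2}\mathbf e,\qquad v\ge v(\lambda):=\Big(\frac{\sqrt\gamma+2\lambda}{\sqrt{1-\gamma}-2\lambda}\Big)^2. \tag{1}$$
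The second term is dropped if $\|M\|>v$.

**Proposition 3.1 (Calibrated sampler).** Under Assumption 2.1, outside an event of probability at most $2e^{-\lambda^2N/2}$,
$$\widehat\nu_i=\nu_i+\sigma\sqrt v\,\eta_i\qquad(i\le n_0),$$
where the $\eta_i$ are i.i.d. standard normal. The vector $\eta$, the held-out observations and the unused spare residuals are mutually independent. The unused spare residuals are i.i.d. $\mathcal N(0,\sigma^2)$, and there are at least $Kn_0+(1-\gamma)N/2$ of them.

If $\gamma<1/(K+1)$, a small constant $\lambda$ allows $v=1/K$. Take $K$ unused spare residuals $e_{ik}$ for each held-out row, with mean $\bar e_i$, and set
$$\widetilde X^j_{ik}=\widehat\nu_i+e_{ik}-\bar e_i. \tag{2}$$
The deviations from $\nu_i$ are Gaussian with covariance $\sigma^2I_K$. These are therefore exact draws, outside the exceptional event. Exactness refers to their law over the randomness of the whole sample, including the rows used to compute $\widehat\beta$.

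### 3.2 The optimal rate

When $\gamma>1/(K+1)$, the error in (1) has a larger variance than the mean of $K$ innovations, and the excess has to be deconvolved. For $t\in(0,1)$ and $a\in[0,1)$, define
$$\alpha(t,a)=\begin{cases}1/2,& t\le a,\\[4pt] \dfrac{\operatorname{artanh}\big(a/\sqrt{t(2-t)}\big)}{\operatorname{artanh}\sqrt{t(2-t)}},& t>a.\end{cases}$$
This function is continuous, and it is smaller than $1/2$ when $t>a$. We write the 0–1 loss as $\ell_{01}(\widehat y,y)=(1-y\operatorname{sgn}\widehat y)/2$.

**Theorem 3.2 (Minimax rate).** Let $a=1/(K+1)$ and $\alpha=\alpha(\gamma,a)$.

1. For $K<\infty$, every model and every loss with values in $[0,1]$,
$$\mathcal R(\psi_K,\mathcal M)\le\begin{cases}Cn^{-1/2},&\gamma<a,\\ Cn^{-\alpha}\log^2n,&\gamma\ge a.\end{cases}$$
2. For $K\le\infty$, $\widehat m(x)=x^j$ and $\ell=\ell_{01}$,
$$\mathcal R(\psi_K,\mathcal M)\ge c\max\big(n^{-1/2},\,n^{-\alpha}/\log^2n\big).$$
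3. In the setting of part 2, let $\gamma>a$. The risk remains at least $n^{-\alpha'}$, for some $\alpha'<1/2$, when $\Sigma$ is restricted to have condition number at most $8/(1-\gamma)$.

For $K=1$, the index in part 2 is half the quadratic-loss CFI of the stump $\frac12\operatorname{sgn}(x^j)$. The transition therefore occurs for the simplest tree. By part 3, it does not need nearly collinear features.

| Exponent $\alpha$ | $\gamma=0.1$ | $\gamma=0.5$ | $\gamma=0.75$ | $\gamma=0.9$ |
|---|---|---|---|---|
| $K=1$ | 0.500 | 0.500 | 0.277 | 0.185 |
| $K=3$ | 0.500 | 0.226 | 0.128 | 0.086 |
| $K=100$ | 0.049 | 0.009 | 0.005 | 0.003 |

The choice of $K$ thus has a statistical cost. To keep the parametric rate under the 0–1 loss, each additional draw requires about $p$ more rows, which may be unlabeled. Full marginalization, as in the value functions of SAGE (Covert et al., 2020), has $\alpha=0$. Under this loss it admits no uniform polynomial rate for any $\gamma\in(0,1)$.

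The lower bound also shows that no sampler improves on the threshold of (2).

**Corollary 3.3.** Let $K<\infty$ and $\gamma>1/(K+1)$. Consider any procedure that uses the data to attach $K$ draws to each of the $n$ labeled rows. For some $P\in\mathcal M$, the joint law of these rows and draws is at total variation distance at least $1/3$ from the law with exact draws.

## 4 Total Sobol Index

### 4.1 Double robustness for the quadratic loss

We now take the quadratic loss and $|\widehat m|\le1$. Define
$$A=\mathbb E\big[(y-\widehat m(X))(\widehat m(X)-\widehat m(\widetilde X_1))\big],\qquad T=\tfrac12\mathbb E\big[(\widehat m(X)-\widehat m(\widetilde X_1))^2\big].$$
Conditioning on $X^{-j}$ gives $A=\mathbb E\operatorname{Cov}(m-\widehat m,\widehat m\mid X^{-j})$ and $T=\mathbb E\operatorname{Var}(\widehat m\mid X^{-j})$. Expanding the squares then gives
$$\psi_K=2A+\Big(1+\frac1K\Big)T,\qquad \psi_{\rm TSI}=2A+T+\mathbb E\operatorname{Var}(m-\widehat m\mid X^{-j}). \tag{3}$$
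Only one draw appears in $A$ and $T$, so the threshold for this loss is $1/2$ for every $K$.

Let $\mathcal M_\delta=\{P\in\mathcal M:\|m-\widehat m\|_\infty\le\delta\}$.

**Theorem 4.1 (Effect of model accuracy).** Let $n^{-1/2}\le\delta\le1$, $\alpha=\alpha(\gamma,1/2)$ and
$$r_n(\delta)=\delta^{1-2\alpha}n^{-\alpha}.$$
Put $L_n=1$ if $\gamma<1/2$ and $L_n=\log^2n$ otherwise. For the quadratic loss, every $|\widehat m|\le1$ and every $K\le\infty$,
$$\mathcal R(\psi_K,\mathcal M_\delta)\le CL_n\,r_n(\delta),\qquad \mathcal R(\psi_{\rm TSI},\mathcal M_\delta)\le C\big(L_n\,r_n(\delta)+\delta^2\big).$$
For $\widehat m(x)=\frac12\operatorname{sgn}(x^j)$, the reverse inequalities hold with $c$ and $L_n^{-1}$ in place of $C$ and $L_n$. If $\gamma<1/2$, the upper bounds only need $\|m-\widehat m\|_{L^2(P)}\le\delta$.

Below the threshold, the unknown covariance costs nothing in rate. Above it, $r_n(\delta)$ is a weighted geometric mean of $\delta$ and $n^{-1/2}$. A better model then helps, but in the worst case it restores the parametric exponent only if its own error has that exponent.

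### 4.2 Parametric rates

Efficiency results for TSI assume errors $o(n^{-1/4})$ for the model and for a second nuisance, either the reduced model or the sampler (Williamson et al., 2023; Reyero Lobo et al., 2025). Taking $\delta=n^{-1/4}$ shows when the parametric rate survives without the second condition.

**Corollary 4.2.** Under Assumption 2.1, suppose $|\widehat m|\le1$ has error at most $n^{-1/4}$, either uniformly or in $L^2(P)$. If $\gamma<1/2$, the TSI can be estimated with risk $Cn^{-1/2}$. If $\gamma>1/2$ and $\widehat m$ is the stump, every estimator has worst-case risk at least $cn^{-1/4-\alpha/2}/\log^2n$, where $\alpha=\alpha(\gamma,1/2)<1/2$.

## 5 Confidence intervals and Inference

Let the loss take values in $[0,1]$. If $\gamma<1/(K+1)$, procedures designed for a known sampler can be run on the draws (2). Their error probabilities change by at most $2e^{-\lambda^2N/2}$. For example, by Hoeffding's inequality, the empirical index plus or minus $\sqrt{2\log(2/q)/n_0}$ covers $\psi_K$ with probability at least $1-q-2e^{-\lambda^2N/2}$.

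Consider now $\mathcal H_0:y\perp\!\!\!\perp X^j\mid X^{-j}$, under which $\psi_1=0$. Valid tests exist on both sides of the threshold, but their power differs.

**Theorem 5.1 (Detection boundary).** Work under Assumption 2.1 with $K=1$, and let $q,\theta\in(0,1)$.

1. Let $\bar r_n$ be the upper bound in Theorem 3.2. For every model and every loss with values in $[0,1]$, some level-$q$ test of $\mathcal H_0$ has power at least $1-q$ whenever $\psi_1\ge2\bar r_n/q$.
2. Let $\gamma>1/2$, $\widehat m(x)=x^j$ and $\ell=\ell_{01}$. Every level-$q$ test has power at most $q+\theta$ at some $P$ with $\psi_1(P)\ge cn^{-\alpha(\gamma,1/2)}/\log^2n$. Here $c$ also depends on $\theta$.

With a known covariance, any CFI much larger than $n^{-1/2}$ is detectable. When $\gamma>1/2$ and the covariance is unknown, polynomially larger values can go undetected.

## 6 Conclusion

For Gaussian covariates and a fixed model, CFI can be estimated at a polynomial rate throughout the range $\gamma<1$, without a consistent sampler. The rate is parametric when there are more than two rows per feature. With fewer rows, we identified the optimal exponent and its dependence on the number of draws and on the accuracy of the model.

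Logarithmic gaps remain at and above the threshold. We have not studied optimal constants or numerical performance, and our estimators treat integrals of the model as computable. The proofs use Gaussianity in an essential way, so the threshold for other additive innovations remains open.

## A Notation Glossary

| Symbol | Description |
|---|---|
| $N,\ n,\ n_0$ | Numbers of rows, labeled rows and held-out rows |
| $O=(X,y)$ | One labeled observation |
| $\zeta$ | A standard normal variable |
| $\varphi_s$, $\varphi$ | Densities of $\mathcal N(0,s)$ and $\mathcal N(0,1)$ |
| $h_k$ | Hermite polynomials, orthonormal in $L^2(\varphi)$ |
| $U_af(z)$ | $\mathbb Ef(\sqrt{1-a}\,z+\sqrt a\,\zeta)$ |

The operator $U_a$ is self-adjoint on $L^2(\varphi)$. If $(u,W)$ is standard bivariate normal with correlation $\sqrt{1-a}$, then $\mathbb E[f(W)\mid u]=U_af(u)$. We also use the bound $\mathbb P(|\chi_k^2/k-1|>x)\le2e^{-kx^2/8}$ for $0<x<1$.

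## B Proof of Proposition 3.1

Given $\mathbf Z$, we have $\widehat\beta-\beta\sim\mathcal N(0,\sigma^2(\mathbf Z^\top\mathbf Z)^{-1})$. The spare residuals are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $\widehat\beta$. The number of unused ones is $(1-\gamma)N-2n_0$, which gives the stated count because $(K+2)\lambda^2\le(1-\gamma)/2$.

Condition on $\mathbf Z$ and on the held-out observations. These determine $M$. If $\|M\|\le v$, then $\widehat{\boldsymbol\nu}-\boldsymbol\nu$ is centered Gaussian with covariance $\sigma^2M+\sigma^2(vI-M)=\sigma^2vI$, independently of the unused residuals. This defines $\eta$. Otherwise, draw $\eta$ afresh. In both cases the conditional law of $\eta$ and the unused residuals is the same fixed product law, which proves independence.

It remains to bound $\|M\|$. Since $M$ is invariant under invertible linear changes of $X^{-j}$, we may assume identity covariance. If $\mathbf A\sim\mathcal W_d(k,I)$ and $\mathbf C$ is a fixed $l\times d$ matrix of rank $l$, then
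$$(\mathbf C\mathbf A^{-1}\mathbf C^\top)^{-1}\sim\mathcal W_l\big(k-d+l,(\mathbf C\mathbf C^\top)^{-1}\big)$$
(Muirhead, 1982, Theorem 3.2.11). Hence $\|M\|\le s_{\max}(\mathbf Z_*)^2/s_{\min}(\mathbf G)^2$, where $\mathbf G$ is an $(N-d)\times n_0$ standard Gaussian matrix.

For a $k\times l$ standard Gaussian matrix with $k\ge l$, each of the bounds $s_{\max}\le\sqrt k+\sqrt l+x$ and $s_{\min}\ge\sqrt k-\sqrt l-x$ fails with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $x=\lambda\sqrt N$ gives $\|M\|\le v(\lambda)$ with the stated probability. ∎

## C A Hermite basis

Fix $t\in(0,1)$ and $0\le a\le t$. Put
$$\kappa=\frac1{\sqrt{t(2-t)}},\qquad b(a)=\sqrt{\frac{1-\kappa a}{1+\kappa a}},\qquad f_k(u)=h_k(\sqrt{2\kappa}\,u)\,e^{-\kappa u^2/2}.$$
Note that $\kappa\ge1$ and $\kappa t<1$.

**Lemma C.1.** The following hold, with constants uniform for $t$ in a compact subset of $(0,1)$.

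- (a) $|f_k|\le1$ and $\int|f_k|\le C(k+1)^{1/4}$. The $f_k$ form an orthogonal basis of $L^2(\mathbb R)$, with $\int f_k^2=\sqrt{\pi/\kappa}$.
- (b) $\mathbb E|U_af_k(\zeta)|\le\sqrt2\,b(a)^k$.
- (c) The $U_tf_k$ are orthogonal in $L^2(\varphi)$, and $c\,b(t)^k\le\|U_tf_k\|_{L^2(\varphi)}\le b(t)^k$.
- (d) $b(a)=b(t)^{2\alpha(t,a)}$.
- (e) For odd $k$, the function $D_k(x)=\mathbb E[U_af_k(\zeta)\operatorname{sgn}(x-\zeta)]$ satisfies $\int_0^1|D_k|\ge ck^{-3/2}b(a)^k$.

*Proof.* (a) The uniform bound is the inequality $|h_k(x)|\le e^{x^2/4}$ (Indritz, 1961). The basis property is that of the Hermite functions. Since $\int u^2f_k^2=\frac{2k+1}{2\kappa}\int f_k^2$, the Cauchy–Schwarz inequality with weight $k+1+u^2$ gives the $L^1$ bound.

(b) The generating function is
$$\sum_k f_k(u)\frac{w^k}{\sqrt{k!}}=\exp\Big(\frac{w^2}2-\frac\kappa2\big(u-w\sqrt{2/\kappa}\big)^2\Big).$$
Applying $U_a$ replaces $u$ by $\sqrt{1-a}\,z$, divides the second term of the exponent by $1+\kappa a$, and multiplies the result by $(1+\kappa a)^{-1/2}$. Comparing coefficients gives
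$$U_af_k(z)=\frac{b(a)^k}{\sqrt{1+\kappa a}}\,h_k(sz)\,e^{-(1-\kappa a)s^2z^2/4},\qquad s^2=\frac{2\kappa(1-a)}{1-\kappa^2a^2}\ge1. \tag{4}$$
The inequality $\kappa as^2\le1$ is equivalent to $\kappa^2a(2-a)\le1$. It therefore holds for $a\le t$, with equality at $a=t$. Thus $|U_af_k(z)|\le b(a)^ke^{z^2/4}$, and $\mathbb Ee^{\zeta^2/4}=\sqrt2$.

(c) At $a=t$, the product $\varphi\,U_tf_k\,U_tf_l$ is a fixed multiple of $b(t)^{k+l}h_k(sz)h_l(sz)e^{-s^2z^2/2}$. This gives orthogonality and $\|U_tf_k\|=b(t)^k\|U_tf_0\|$, where $c\le\|U_tf_0\|\le1$.

(d) We have $\log b(a)=-\operatorname{artanh}(\kappa a)$. Moreover, $2\operatorname{artanh}(\kappa t)=\operatorname{artanh}(1/\kappa)$, because $2\kappa t/(1+\kappa^2t^2)=1/\kappa$.

(e) For odd $k$, we have $|h_k'(0)|=k!!/\sqrt{k!}\ge1$ and
$$h_k(x)=h_k'(0)\,x\sum_{l\ge0}\frac{(-x^2)^l}{(2l+1)!}\prod_{i=0}^{l-1}(k-1-2i).$$
If $kx^2\le1$, the sum is at least $2-\sinh1>0$. Let $z_0=1/(s\sqrt k)\le1$. By (4), $D_k'=2\varphi\,U_af_k$ has constant sign on $(0,z_0]$, and $|D_k'(z)|\ge c\,b(a)^kz$ there. Integration by parts gives
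$$\int_0^{z_0}|D_k|\ge\Big|\int_0^{z_0}D_k'(z)\min(z,z_0-z)\,dz\Big|\ge c\,b(a)^kz_0^3.\qquad∎$$

## D Proofs of the upper bounds in Theorems 3.2 and 4.1

By (3), for Theorem 4.1 it suffices to estimate $A$ and $T$, so for that theorem we set $K=1$ below. The remainder in (3) is at most $\|m-\widehat m\|^2_{L^2(P)}$. All final estimates are clipped to $[-4,4]$, so an exceptional event costs at most a constant times its probability.

### D.1 Below the threshold

Each target is the expectation of a bounded function of $(O,\widetilde X_1,\dots,\widetilde X_K)$. Average this function over the draws (2). The risk is at most $Cn_0^{-1/2}+Ce^{-\lambda^2N/2}\le Cn^{-1/2}$.

### D.2 Deconvolution

Now let $\gamma\ge a=1/(K+1)$ and $\alpha=\alpha(\gamma,a)$. Take $\lambda=1/\log n$, $v=v(\lambda)$ and $t=v/(1+v)$. Then
$$\gamma<t\le\gamma+\frac{C}{\log n},\qquad \frac{cn}{\log^2n}\le n_0\le \frac{N}{\log^2n}.$$
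The exceptional event of Proposition 3.1 is negligible, so we assume $\widehat\nu_i=\nu_i+\sigma\sqrt v\,\eta_i$. Until Section D.4, we also assume that $\sigma$ is known.

Terms that involve no conditional draw are estimated by sample means. Apart from $T$, what remains has the form $\mathbb E[wh]$, in one of two cases:

- For Theorem 3.2, $w=1$ and $h=\ell(K^{-1}\sum_k\widehat m(\widetilde X_k),y)$. We set $\delta=1$.
- For Theorem 4.1, $w=y-\widehat m(X)$ and $h=\widehat m(\widetilde X_1)$. Here $h$ does not involve $y$, and $|\mathbb E[w\mid X]|\le\delta$.

Let $\bar\xi$ be the mean of the $\xi_k$ and put $W=\sqrt{1-a}\,(\epsilon-\bar\xi)$. Then
$$\widetilde X_k^j=X^j-\frac{\sigma W}{\sqrt{1-a}}+\sigma(\xi_k-\bar\xi).$$
Let $H_O(z)$ be obtained from $h$ by substituting $W=z$ and integrating over $(\xi_k-\bar\xi)_k$. This function is bounded by $1$ and is computable from $O$ and $\sigma$. Since $\bar\xi$ is independent of $(\xi_k-\bar\xi)_k$ and $(1-a)/K=a$,
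$$\mathbb E[h\mid O]=(U_aH_O)(\epsilon).$$
Although $\epsilon$ is not observed, we do observe the standard normal variable
$$R=\frac{X^j-\widehat\nu}{\sigma\sqrt{1+v}}=\sqrt{1-t}\,\epsilon-\sqrt t\,\eta.$$

Using Lemma C.1, define
$$f_k^*=\frac{U_tf_k}{\|U_tf_k\|^2_{L^2(\varphi)}},\qquad c_k(O)=\int\varphi\,H_O\,U_af_k,\qquad \widehat H_O=\sum_{k<k_n}c_k(O)f_k^*.$$
Here $k_n$ is the least positive integer with $b(t)^{k_n}\le(\delta\sqrt n)^{-1}$. The estimator is $n_0^{-1}\sum_iw_i\widehat H_{O_i}(R_i)$.

*Bias.* By self-adjointness, $\int f_k\,\varphi\,U_aH_O=c_k(O)$ and $\int f_l\,\varphi\,U_tf_k^*=\mathbb 1\{k=l\}$. Expanding in the basis $(f_k)$ gives
$$\varphi(u)\,(U_aH_O-U_t\widehat H_O)(u)=\sqrt{\kappa/\pi}\sum_{k\ge k_n}c_k(O)f_k(u).$$
We have $|c_k(O)|\le\sqrt2\,b(a)^k$. The series thus converges uniformly, and by continuity the identity holds for every $u$. In particular, it can be evaluated at $u=\epsilon$, even though $H_O$ depends on $\epsilon$.

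Now $\mathbb E[\widehat H_O(R)\mid O]=(U_t\widehat H_O)(\epsilon)$, and $\epsilon$ has density $\varphi$. In both cases the bias is therefore at most
$$C\delta\sum_{k\ge k_n}b(a)^k\int|f_k|\le C\delta\,k_n^{1/4}\,b(a)^{k_n}.$$

*Variance.* By Minkowski's inequality and $b(a)\ge b(t)$,
$$\big(\mathbb E[w^2\widehat H_O(R)^2]\big)^{1/2}\le C\sum_{k<k_n}\Big(\frac{b(a)}{b(t)}\Big)^k\le Ck_n\,\delta\sqrt n\;b(a)^{k_n}.$$

We have $k_n\le C\log n$ and $|\alpha(t,a)-\alpha|\le C/\log n$. Lemma C.1(d) then gives $b(a)^{k_n}\le C(\delta\sqrt n)^{-2\alpha}$. The summands are i.i.d., so the root mean squared error is at most
$$C\,\delta^{1-2\alpha}n^{-\alpha}\log^2n. \tag{5}$$

### D.3 The term $T$

This term involves no labels, so we can average over linear combinations of the rows. Let $\mathbf 1_j$ be the $j$-th basis vector and
$$G(x)=\tfrac12\mathbb E\big[\big(\widehat m(x+\sigma\zeta\mathbf 1_j/\sqrt2)-\widehat m(x-\sigma\zeta\mathbf 1_j/\sqrt2)\big)^2\big]\in[0,2].$$
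Since $\epsilon+\xi_1$ and $\epsilon-\xi_1$ are independent, $T=\mathbb EG((X+\widetilde X_1)/2)$. The standardized innovation of this midpoint has density $\varphi_{1/2}$.

Put $z_n=2\sqrt{\log n_0}$. Let $\varrho$ be the real function whose Fourier transform is $e^{z^2/4}\min\{1,(z_n+1-|z|)_+\}$. The $L^1$ norm of a function is at most a constant times the sum of the $L^2$ norms of its Fourier transform and of the derivative of that transform. Hence
$$\|\varrho\|_1\le Cn_0^2,\qquad\|\varrho*\varphi_{3/4}\|_1\le C,\qquad\|\varrho*\varphi-\varphi_{1/2}\|_1\le Cn_0^{-1/2}. \tag{6}$$
Define
$$G^\varrho(x)=\int G(x+\sigma s\mathbf 1_j)\varrho(s)\,ds,\qquad \widehat T=\mathbb E_{\mathbf u}\,G^\varrho\Big(\sum_{i\le n_0}u_iX_i\Big),$$
where $\mathbf u$ is uniform on the unit sphere of $\mathbb R^{n_0}$. Each such combination has the law of $X$. By the third bound in (6), the bias is at most $Cn_0^{-1/2}$.

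Let $G_k$ be the component of degree $k$ in the Hermite expansion of $G^\varrho$ under $\mathcal N(0,\Sigma)$. Conditioning on $X^{-j}$ and using the second bound in (6), we get $|\mathbb EG^\varrho(x/2+\sqrt{3/4}\,X)|\le C$ for all $x$. This Ornstein–Uhlenbeck operator multiplies $G_k$ by $2^{-k}$, so $\|G_k\|_2\le C2^k$. The first bound in (6) gives $\sum_k\|G_k\|_2^2\le Cn_0^4$.

By Mehler's formula, with $\mathbf u'$ an independent copy of $\mathbf u$,
$$\operatorname{Var}\widehat T=\sum_{k\ge1}\mathbb E\big[\langle\mathbf u,\mathbf u'\rangle^k\big]\,\|G_k\|_2^2.$$
The odd moments vanish. The even moments are at most $1/n_0$, and at most $945/n_0^5$ when $k\ge10$. Splitting the sum at $k=10$ gives $\operatorname{Var}\widehat T\le C/n_0$. The error of $\widehat T$ is therefore also bounded by (5).

### D.4 Unknown $\sigma$

Let $\widehat\sigma^2$ be the mean square of the unused spare residuals, and run the estimators above with $\widehat\sigma$. It is independent of $(O_i,\widehat\nu_i)_{i\le n_0}$. Outside an event of probability $2e^{-c\log^2n}$, we have $|\widehat\sigma^2/\sigma^2-1|\le n_0^{-1/2}$. Condition on such a value.

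Let $P'$ be obtained from $P$ by replacing $\sigma$ with $\widehat\sigma$, while keeping $\beta$, the law of $X^{-j}$ and the law of $y$ given $X$. It belongs to the same class as $P$, so (5) holds under $P'$.

The likelihood ratio of $(O_i,\widehat\nu_i)_{i\le n_0}$ between $P$ and $P'$ is a product of $2n_0$ independent univariate normal ratios. Its second moment under $P'$ is
$$\big(1-(\sigma^2/\widehat\sigma^2-1)^2\big)^{-n_0}\le C.$$
By the Cauchy–Schwarz inequality, the mean absolute error under $P$, measured from the target at $P'$, is at most a constant times (5). The two targets are expectations of one bounded function under laws within total variation $Cn_0^{-1/2}$ of each other. They thus differ by at most $Cn_0^{-1/2}$, which completes the proof. ∎

## E Proofs of the lower bounds in Theorems 3.2 and 4.1

Throughout, $y\in\{-1,1\}$. For Theorem 3.2, we set $m_0=0$ and $\delta=1$. For Theorem 4.1, we set $m_0=\frac12\operatorname{sgn}(x^j)$ and use $K=1$ in the construction. In both cases, $m_0^2$ is almost everywhere constant.

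### E.1 A conjugate prior

Let $g\ge1$. Draw $\beta\in\mathbb R^d$ with density proportional to $(1+\|\beta\|^2/g)^{-N/2}$, which is integrable because $d<N$. Given $\beta$, let
$$X^{-j}\sim\mathcal N\big(0,(I+\beta\beta^\top/g)^{-1}\big),\qquad X^j=\beta^\top X^{-j}+\epsilon.$$
Then $\operatorname{Var}(\nu\mid\beta)=gB$, where $B=\|\beta\|^2/(g+\|\beta\|^2)$. Polar coordinates show that $B\sim\mathrm{Beta}(d/2,(N-d)/2)$. Thus $\mathbb EB=\gamma$ and $\operatorname{Var}B\le1/(2N)$.

For a function $|F|\le1/2$ and $\iota\in\{0,1\}$, define $P_{\iota,\beta}$ by
$$\mathbb E[y\mid X]=m_0(X^j)+\iota F(X^j,\epsilon).$$
Let $Q_\iota$ be the law of the data after averaging over $\beta$.

In this appendix, $(\mathbf x,\mathbf Z)$ denotes all $N$ rows of $(X^j,X^{-j})$. The prior cancels the determinant in the likelihood, so the joint density of $(\beta,\mathbf Z,\mathbf x)$ is proportional to
$$\exp\Big(-\tfrac12\|\mathbf Z\|_F^2-\tfrac1{2g}\|\mathbf Z\beta\|^2-\tfrac12\|\mathbf x-\mathbf Z\beta\|^2\Big).$$
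Given $\mathbf Z$, the vector $\mathbf Z\beta$ is therefore isotropic Gaussian with variance $g$ on $\operatorname{col}(\mathbf Z)$.

Let $\beta'$ be a conditionally independent copy of $\beta$ given $(\mathbf x,\mathbf Z)$. Put $\boldsymbol\epsilon=\mathbf x-\mathbf Z\beta$, $\boldsymbol\epsilon'=\mathbf x-\mathbf Z\beta'$ and $s=(1+g)^{-1/2}$. Form the $N\times3$ matrix $V=(s\mathbf x,\boldsymbol\epsilon,\boldsymbol\epsilon')$. Given $\mathbf Z$, write $V$ in an orthonormal basis adapted to $\operatorname{col}(\mathbf Z)$. Its rows are then independent centered Gaussians. The first $d$ have covariance $\Gamma_1$ and the others have covariance $\Gamma_0$, where
$$\Gamma_1=\begin{pmatrix}1&s&s\\ s&1&s^2\\ s&s^2&1\end{pmatrix},\qquad\Gamma_0=\begin{pmatrix}s^2&s&s\\ s&1&1\\ s&1&1\end{pmatrix}.$$

Let $\Gamma_*=\gamma\Gamma_1+(1-\gamma)\Gamma_0$. Write $\mathbb E_\Gamma$ for expectation when $(sx,\epsilon,\epsilon')\sim\mathcal N(0,\Gamma)$. Define
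$$\rho=\frac{\gamma g}{1+\gamma g},\qquad t=\frac{1+\gamma g}{1+g},\qquad u=\frac{\epsilon-(1-\rho)x}{\sqrt\rho}, \tag{7}$$
and define $u'$ from $\epsilon'$ in the same way. Under $\Gamma_*$, we have $x\sim\mathcal N(0,1+\gamma g)$. The pair $(u,u')$ is independent of $x$ and is standard bivariate normal with correlation $1-t$. The law of $(x,\epsilon)$ is that of $(X^j,\epsilon)$ when $B=\gamma$.

### E.2 Reduction to one dimension

The labels could in principle help to locate $\beta$. The next lemma shows that, for small $F$, a single scalar condition makes the two mixtures indistinguishable.

**Lemma E.1.** For each $\theta>0$ there is $c_\theta\in(0,1/2]$, depending only on $\theta$ and $\gamma$, with the following property. For large $N$ and all $g\ge1$, if
$$\|F\|_\infty\le c_\theta\qquad\text{and}\qquad n\,\mathbb E_{\Gamma_*}[F(x,\epsilon)F(x,\epsilon')]\le c_\theta^2,$$
then $d_{\rm TV}(Q_0,Q_1)\le\theta$.

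*Proof.* First assume the hypotheses with a small constant $c_0$ in place of $c_\theta$. The covariates have the same law under $Q_0$ and $Q_1$. Squaring the likelihood ratio and summing over the labels gives
$$1+\chi^2(Q_1\|Q_0)=\mathbb E\,\Pi(V),\qquad\Pi(V)=\prod_{i\le n}\Big(1+\frac{F(x_i,\epsilon_i)F(x_i,\epsilon_i')}{1-m_0^2}\Big)\ge0. \tag{8}$$
Let $J(\Gamma)=\mathbb E_\Gamma[F(x,\epsilon)F(x,\epsilon')]/(1-m_0^2)$. If $V$ had i.i.d. $\mathcal N(0,\Gamma)$ rows, then (8) would be at most $e^{nJ(\Gamma)}$. We will compare the law of $V$ with a mixture of such laws.

Matrix norms below are Frobenius norms. Since $s^2\le1/2$, we have $\Gamma_1\succeq I/9$. Under $\Gamma_*$, the covariance of $\epsilon$ and $\epsilon'$ given $x$ is $\rho(1-t)\ge\gamma(1-\gamma)/4$. We can therefore choose $r\in(0,1/20)$, independent of $g$, so that on the ball $\|\Gamma-\Gamma_*\|\le4r$ this conditional covariance is positive and $\Gamma\succeq\gamma I/20$.

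*Step 1: a bound on $J$.* Differentiating the Gaussian density shows that the second derivatives of $J$ are bounded by $Cc_0^2$ on this ball. Let $\sharp$ exchange the last two coordinates, so that $J(\Gamma^\sharp)=J(\Gamma)$.

If $\Gamma=\Gamma^\sharp$ lies in the ball, then given $x$ the pair $(\epsilon,\epsilon')$ is exchangeable Gaussian with positive covariance. It is thus conditionally i.i.d. given one further variable, and $J(\Gamma)\ge0$. For symmetric $E$ with $\|E\|\le4r$, it follows that
$$J(\Gamma_*+E)\le\tfrac12J(\Gamma_*+E)+\tfrac12J(\Gamma_*+E^\sharp)+J\Big(\Gamma_*-\frac{E+E^\sharp}2\Big).$$
The first-order Taylor terms on the right cancel. Hence
$$J(\Gamma_*+E)\le2J(\Gamma_*)+Cc_0^2\|E\|^2. \tag{9}$$

*Step 2: the Gram matrix.* By Section E.1,
$$S:=V^\top V/N=\gamma S_1+(1-\gamma)S_0\Gamma_0,$$
where $dS_1\sim\mathcal W_3(d,\Gamma_1)$ and $(N-d)S_0\sim\chi^2_{N-d}$ are independent. Let $\mathcal G=\{\|S_1-\Gamma_1\|\le r,\ |S_0-1|\le r\}$. Bernstein's inequality gives $\mathbb P(\mathcal G^c)\le Ce^{-cN}$. Since $\Pi\le e^{2c_0^2N}$, the event $\mathcal G^c$ contributes at most $C$ to (8) when $c_0$ is small.

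The density of $k^{-1}\mathcal W_3(k,\Gamma)$ is
$$\pi_{k,\Gamma}(S)=C_k(\det S)^{-2}\exp\Big(-\frac k2\big[\operatorname{tr}(\Gamma^{-1}S)-\log\det(\Gamma^{-1}S)-3\big]\Big),$$
where $C_k\asymp k^3$ by Stirling's formula. On compact sets of positive definite matrices, the bracket is comparable to $\|S-\Gamma\|^2$.

We also have $\|S-\Gamma_*\|^2\le2\|S_1-\Gamma_1\|^2+18(S_0-1)^2$. Condition on $S_0$ and then integrate it out. For a small $c_1>0$, the density $\pi_{\mathcal G}$ of $S$ restricted to $\mathcal G$ satisfies
$$\pi_{\mathcal G}(S)\le CN^3e^{-2c_1N\|S-\Gamma_*\|^2}\,\mathbb E\big[e^{36c_1N(S_0-1)^2};|S_0-1|\le r\big]\le CN^3e^{-2c_1N\|S-\Gamma_*\|^2}.$$
The last step uses the chi-square tail bound. This density is supported in $\|S-\Gamma_*\|\le3r$.

For such $S$, consider the matrices $\Gamma$ with $\|\Gamma-S\|\le N^{-1/2}$. They form a set of six-dimensional volume of order $N^{-3}$. On this set, $\pi_{N,\Gamma}(S)\ge cN^3$ and $\|\Gamma-\Gamma_*\|^2\le2\|S-\Gamma_*\|^2+2/N$. Therefore
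$$\pi_{\mathcal G}(S)\le CN^3\int_{\|E\|\le4r}e^{-c_1N\|E\|^2}\,\pi_{N,\Gamma_*+E}(S)\,dE. \tag{10}$$

*Step 3: rotation invariance.* Multiplying $(\mathbf x,\mathbf Z)$ on the left by an orthogonal matrix preserves its joint law with $(\beta,\beta')$, and leaves $S_0$ and $S_1$ unchanged. The law of $V$ restricted to $\mathcal G$ is thus left-orthogonally invariant. So is the law of a matrix with i.i.d. centered Gaussian rows.

Under any such law, $V$ given $S$ is uniform on $\{V:V^\top V=NS\}$. The domination (10) therefore passes from $S$ to $V$. Using (9), $n\le N$ and $nJ(\Gamma_*)\le1$, we get
$$\mathbb E[\Pi(V);\mathcal G]\le CN^3\int\exp\big(2-(c_1-Cc_0^2)N\|E\|^2\big)\,dE\le C$$
for small $c_0$. Hence $\chi^2(Q_1\|Q_0)\le C$.

*Step 4: scaling.* Expanding (8) gives
$$\chi^2(Q_1\|Q_0)=\sum_{\emptyset\ne I\subset\{1,\dots,n\}}(1-m_0^2)^{-|I|}\,\mathbb E\bigg[\Big(\mathbb E\Big[\prod_{i\in I}F(x_i,\epsilon_i)\,\Big|\,\mathbf x,\mathbf Z\Big]\Big)^2\bigg].$$
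Every term is nonnegative. Multiplying $F$ by $c_\theta/c_0\le1$ thus multiplies $\chi^2$ by at most $(c_\theta/c_0)^2$. We conclude with $d_{\rm TV}\le\sqrt{\chi^2}$. ∎

### E.3 The perturbation

Let $\gamma>1/(K+1)$. Take $\rho,t,u$ from (7) and put $a_g=1/(1+K\rho)$. Then
$$\frac t{1-t}=\frac1\rho\cdot\frac\gamma{1-\gamma},\qquad\frac{a_g}{1-a_g}=\frac1\rho\cdot\frac1K.$$
Thus $a_g<t$ for every $g$. Also $t\in[\gamma,(1+\gamma)/2]$, so Lemma C.1 applies to $(t,a_g)$ with uniform constants.

Let $k$ be the least positive odd integer with $b(t)^k\le(\delta\sqrt n)^{-1}$, so that $k\le C\log n$. Set
$$F(x,\epsilon)=-c_\theta\,\delta\,\operatorname{sgn}\big(D_k(x_*)\big)\,f_k(u),\qquad x_*=\frac{\rho x}{\sqrt{\rho+1/K}}.$$
Then $\|F\|_\infty\le c_\theta\delta$, and
$$n\,\mathbb E_{\Gamma_*}[F(x,\epsilon)F(x,\epsilon')]\le nc_\theta^2\delta^2\|U_tf_k\|^2_{L^2(\varphi)}\le c_\theta^2.$$
Lemma E.1 gives $d_{\rm TV}(Q_0,Q_1)\le\theta$. For Theorem 4.1, all the $P_{\iota,\beta}$ belong to $\mathcal M_\delta$.

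We next compute the separation at $B=\gamma$. The mean of the $K$ redrawn coordinates is
$$\bar x=x-\epsilon+\bar\xi=\sqrt{\rho+1/K}\,(x_*-W),\qquad W=\frac{\sqrt\rho\,u-\bar\xi}{\sqrt{\rho+1/K}},$$
where $\bar\xi=0$ if $K=\infty$. The pair $(u,W)$ is independent of $x$ and is standard bivariate normal with correlation $\sqrt{1-a_g}$. Thus $\mathbb E[f_k(u)\operatorname{sgn}\bar x\mid x]=D_k(x_*)$. Since $f_k$ is odd, $\mathbb E[F\mid x]=0$.

The variance of $x_*$ is of order $g$, so its density on $[0,1]$ is at least $c/\sqrt g$. Parts (d) and (e) of Lemma C.1 now give
$$\Delta:=\mathbb E\big[F\,(\operatorname{sgn}x-\operatorname{sgn}\bar x)\big]=c_\theta\delta\,\mathbb E|D_k(x_*)|\ge\frac{c\,c_\theta\,\delta\,(\delta\sqrt n)^{-2\alpha(t,a_g)}}{\sqrt g\,(\log n)^{3/2}}. \tag{11}$$
Changing $\iota$ from $0$ to $1$ raises the index of Theorem 3.2 from $0$ to $\Delta/2$. For Theorem 4.1, it raises $A$ from $0$ to $\Delta/2$ and leaves $T$ unchanged. By (3), each index in that theorem increases by at least $\Delta$.

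For general $\beta$, each index is the expectation of a bounded function of $\nu\sim\mathcal N(0,gB)$, and this function does not depend on $\beta$. For $B\ge\gamma/2$, the total variation distance between $\mathcal N(0,gB)$ and $\mathcal N(0,g\gamma)$ is at most $C|B-\gamma|$. Each index is therefore within $C|B-\gamma|$ of its value at $B=\gamma$.

### E.4 Conclusion of the proofs

*The term $n^{-1/2}$.* Take $\Sigma=I$ and $m=m_0+\iota\operatorname{sgn}(x^j)/(4\sqrt n)$. The two data laws satisfy $1+\chi^2\le e^{1/12}$, and each index changes by at least $1/(8\sqrt n)$. Le Cam's two-point bound gives risk at least $cn^{-1/2}$ for every $\gamma$.

*Above the threshold.* Take $\theta=1/2$ and let $\Theta=\{|B-\gamma|\le3/\sqrt N\}$, which has prior probability at least $17/18$. Suppose $\Delta\ge C_1n^{-1/2}$ for a large constant $C_1$. On $\Theta$, each index is then within $\Delta/8$ of its value at $B=\gamma$. An estimate with error below $\Delta/8$ thus identifies $\iota$.

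Any test between $Q_0$ and $Q_1$ has error probabilities summing to at least $1/2$. Hence, for some $\iota$ and some $\beta\in\Theta$, the estimation error is at least $\Delta/8$ with probability at least $(1/2-1/9)/2$. The risk is at least $c\Delta$. If instead $\Delta<C_1n^{-1/2}$, the same conclusion follows from the parametric bound.

Choose $g=\log n$. Then $|t-\gamma|$ and $|a_g-1/(K+1)|$ are at most $C/\log n$, and so is $|\alpha(t,a_g)-\alpha|$. By (11),
$$\Delta\ge c\,\delta^{1-2\alpha}n^{-\alpha}/\log^2n.$$

*Bounded condition number.* Choose $g=1$ and $\delta=1$. Since $\alpha(t,a_1)<1/2$, (11) gives $\Delta\sqrt n\to\infty$. The argument above gives risk at least $n^{-\alpha'}$ for any $\alpha'\in(\alpha(t,a_1),1/2)$, using only $\beta\in\Theta$.

The precision matrix of $X$ is the identity except on a plane, where it has determinant $1+\|\beta\|^2$ and trace $2(1+\|\beta\|^2)$. Its eigenvalues therefore lie in $[1/2,\,2/(1-B)]$. On $\Theta$ we have $1-B\ge(1-\gamma)/2$, so the condition number is at most $8/(1-\gamma)$.

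*The term $\delta^2$.* This is the standard mixture argument for quadratic functionals (see Balakrishnan et al., 2023). Take $\Sigma=I$ and split $\mathbb R^d$ into $l$ cells of equal probability. Let $\omega(x^{-j})$ be an independent random sign on each cell, and put
$$m=\tfrac12\operatorname{sgn}(x^j)\big(1+\delta\,\omega(x^{-j})\big).$$
The resulting mixture agrees with the law under $m=m_0$ unless two labeled rows share a cell, which has probability at most $n^2/l$. As $l\to\infty$, the TSI tends in probability to $(1+\delta^2)/4$, whereas it equals $1/4$ under $m_0$. The risk for the TSI is thus at least $c\delta^2$. ∎

## F Proofs of Corollary 3.3 and Theorem 5.1

For the impossibility statements, use Section E.3 with $m_0=0$, $\delta=1$ and $g=\log n$. Under $\iota=0$, the response is independent of $X$ and $\psi_K=0$. Since $\Delta\sqrt n\to\infty$, under $\iota=1$ we have $\psi_K\ge\Delta/4$ with prior probability tending to one.

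*Corollary 3.3.* Apply Lemma E.1 with $\theta=1/10$. With exact draws, comparing the empirical index with $\Delta/8$ separates the two mixtures with vanishing error. Suppose a procedure were within total variation $1/3$ of exact sampling for every $P$. Using its draws would give a test whose errors sum to at most $2/3+o(1)$. This contradicts $d_{\rm TV}(Q_0,Q_1)\le1/10$. ∎

*Theorem 5.1.* For part 1, reject when the estimator of Theorem 3.2 exceeds $\bar r_n/q$. Markov's inequality bounds both errors by $q$.

For part 2, apply Lemma E.1 with $\theta/2$. A level-$q$ test rejects with probability at most $q$ under $Q_0$, and hence at most $q+\theta/2$ under $Q_1$. For large $n$, its power is therefore at most $q+\theta$ at some $P_{1,\beta}$ with $\psi_1\ge\Delta/4$. The bound (11) gives the stated separation. ∎
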